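\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.54cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Power domination with bounded capacity: a polylogarithmic approximation in subexponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The capacitated power dominating set problem asks for the fewest measurement devices, each with $k$ channels, that monitor a power network with $n$ vertices.
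Without a bound on $k$, the problem is hard to approximate within $2^{(\log n)^{1-\delta}}$ for every fixed $\delta>0$.
We show that bounded capacities change this picture.
For every fixed $\varepsilon>0$, we give a deterministic algorithm with running time $2^{O(n^{\varepsilon})}$ and approximation ratio $(k+1)(\log n)^{O(1/\varepsilon)}$, for arbitrary graphs and arbitrary sets of zero-injection vertices.
In particular, the ratio is polylogarithmic for zero forcing and for power domination on graphs of bounded degree.
The algorithm rounds a linear program whose solutions describe the order of the propagations.
Its analysis uses the closure of such orders under minimum and maximum.
As a consequence, under the Exponential Time Hypothesis, no superpolylogarithmic ratio is NP-hard for a fixed capacity, whereas such ratios are NP-hard when the capacity is unrestricted.
\end{abstract}

\section{Introduction}

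Operators of electric power systems observe the state of a network through \emph{phasor measurement units} (PMUs).
These devices are expensive, so few of them are installed and the remaining quantities are deduced from circuit laws.
The search for a smallest sufficient placement is the power dominating set problem (PDS) of \citet{Haynes2002}.
In the form given by \citet{Brueni2005}, a PMU monitors its vertex and all neighbors of that vertex, and monitoring then spreads by a propagation rule.
An actual PMU has a limited number $k$ of channels \citep{Korkali2009}, and can therefore monitor only $k$ neighbors directly.
This restriction defines the \emph{capacitated power dominating set} problem (CPDS).
When $k=0$ and every vertex may propagate, CPDS is the zero forcing problem \citep{AIM2008}.

Work on CPDS has concentrated on integer linear programming.
\citet{Carvalho2018} give single-level and bilevel models, under a slightly different propagation rule.
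\citet{Lucci2026} describe feasible solutions through the acyclicity of a precedence digraph, and derive formulations from \emph{forbidden propagation sets}.
In their experiments, these formulations outperform adaptations of the models of \citet{Brimkov2019} and \citet{Bozeman2019}, and the running times depend strongly on $k$.
This raises two questions.
Does the capacity change the inherent difficulty of the problem?
Can a linear relaxation built on precedences be provably close to the optimum?

For PDS, \citet{Aazami2009} rule out a polynomial-time approximation within $2^{(\log n)^{1-\delta}}$ unless NP has quasi-polynomial algorithms, and give an $O(\sqrt n)$-approximation for planar graphs.
For zero forcing, \citet{Cameron2024} obtain ratio $w+1$ from a path decomposition of width $w$.
Since pathwidth is at most the zero forcing number and can be approximated within a polylogarithmic factor, this yields ratio $\sqrt n$ up to polylogarithmic factors.
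The two problems are known to differ when parameterized by the solution size: PDS is W[P]-complete \citep{Blasius2024}, while zero forcing is fixed-parameter tractable \citep[see][]{Scheffler2025,Goettlicher2026}.
However, we know of no published algorithm that approximates zero forcing on general graphs within a polylogarithmic factor in time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$.

We give such an algorithm for every fixed capacity.
We encode the order of the propagations as a \emph{schedule}, in a way that makes the minimum and the maximum of two schedules again schedules.
Taking medians then removes unlikely behavior from a fractional solution at a small cost.
We also prove an inequality that limits how far two schedules can run in opposite directions.
Together, these facts let us split an instance into arbitrarily small fractions of its size while the total fractional cost grows by only a polylogarithmic factor.
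The size of the parts affects the running time but not this factor.

Several ingredients come from earlier work.
The link between zero forcing and uniquely restricted matchings \citep{Golumbic2001} appears in \citet{Trefois2015}.
Our relaxations are of the type of \citet{Sherali1990}, and we use the conditioning method of \citet{Barak2011} and \citet{Raghavendra2012}.
The partitions are found by region growing, as for feedback sets in digraphs \citep{Leighton1999,Seymour1995,Even1998}.
Error reduction by repeated majorities goes back to \citet{vonNeumann1956}.
The combination of enumeration and decomposition is in the spirit of the subexponential algorithms of \citet{Arora2015}.

Section~\ref{sec.cpds} defines the problem, and Section~\ref{sec.schedules} introduces schedules.
Section~\ref{sec.lp} presents the linear relaxations and their properties.
Section~\ref{sec.algorithm} develops the algorithm.
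Section~\ref{sec.unbounded} compares bounded and unbounded capacities, and Section~\ref{sec.conclusions} concludes.
Our contributions are the following.

\begin{itemize}
\item For every integer $q\ge1$, we approximate CPDS within $(k+1)(C\log n)^{7q}$ in deterministic time $\exp(O(q\,n^{4/q}\log^4 n))$, where $C$ is an absolute constant (Theorem~\ref{thm.main}).
\item For fixed $k$ and $\varepsilon>0$, this gives a polylogarithmic ratio in time $2^{O(n^\varepsilon)}$. The ratio is certified by a linear program of that size (Corollary~\ref{cor.regimes} and Remark~\ref{rem.gap}).
\item Under the Exponential Time Hypothesis, we separate the approximability of fixed capacities from that of unrestricted capacities (Corollary~\ref{cor.separation}).
\end{itemize}

\section{Capacitated power dominating set problem}\label{sec.cpds}

We follow the definitions of \citet{Lucci2026}.
Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, and let $V_P\subseteq V$ be its set of \emph{zero-injection} vertices.
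The open and closed neighborhoods of $v$ are $N(v)$ and $N[v]$.
We write $\log$ for the logarithm in base 2, and set $L=\lceil\log n\rceil$.

A \emph{$k$-capacitated function} $\rho$ assigns to each vertex $u$ of a set $S_\rho\subseteq V$ a set $\rho(u)\subseteq N(u)$ of at most $k$ vertices.
Vertices become \emph{monitored} by two rules.
\begin{description}
\item[Domination rule (DR).] For $u\in S_\rho$, the vertices of $\{u\}\cup\rho(u)$ are monitored.
\item[Propagation rule (PR).] For $u\in V_P$ and $v\in N(u)$, the vertex $v$ is monitored once all of $N[u]\setminus\{v\}$ is monitored.
\end{description}
A pair $(u,v)$ with $u\in V_P$ and $v\in N(u)$ is a \emph{propagation}.
The function $\rho$ is \emph{power dominating} if the rules monitor all of $V$.

\medskip
\noindent
\textbf{Capacitated Power Dominating Set problem (CPDS)}\\
\textbf{Instance:} $G$, $V_P$ and an integer $k\ge0$.\\
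\textbf{Goal:} Minimize $|S_\rho|$ over the power dominating $k$-capacitated functions $\rho$.
\medskip

We denote the optimal value by $\gamma_k$. Note that $\gamma_k\ge1$.
A \emph{forcing set} is the set $S_\rho$ of a power dominating $0$-capacitated function.

\begin{remark}\label{rem.capacity}
A forcing set is a feasible solution for every $k$, with $\rho(u)=\emptyset$.
Conversely, if $\rho$ is power dominating and $k$-capacitated, the vertices monitored by (DR) form a forcing set.
Hence $\gamma_k\le\gamma_0\le(k+1)\gamma_k$.
\end{remark}

It therefore suffices to find a small forcing set.

\section{Schedules}\label{sec.schedules}

We represent a vertex and its ability to propagate by two different objects.
Let $X=\{x_v:v\in V\}$, $Y=\{y_u:u\in V_P\}$ and $U=X\cup Y$, so that $|U|\le2n$.
The elements of $U$ are called \emph{nodes}.
Let $B$ be the bipartite graph on $U$ with an edge $x_vy_u$ whenever $v\in N[u]$.
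Until the end of Section~\ref{sec.algorithm}, an edge $xy$ is always an edge of $B$ with $x\in X$ and $y\in Y$.
The edges of a set $W\subseteq U$ are those with both ends in $W$.

An \emph{action} is either a single node or a pair $\{x_v,y_u\}$ such that $(u,v)$ is a propagation.
There are at most $2n^2$ actions.
List them in a fixed order and repeat the list $2n$ times.
The positions $1,\dots,H$ of the resulting sequence, where $H\le4n^3$, are called \emph{slots}.
We write $e(t)$ for the action in slot $t$.

\begin{definition}\label{def.schedule}
A \emph{schedule} of $W\subseteq U$ is a map $T:W\to\{1,\dots,H\}$ such that $a\in e(T(a))$ for every $a\in W$, and $T(x)\le T(y)$ for every edge $xy$ of $W$.
An edge is \emph{active} if its ends have the same slot.
A node is \emph{exposed} if it lies on no active edge, and $\cost(T)$ is the number of exposed nodes.
\end{definition}

Two distinct nodes can share a slot only if together they form its action.
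Thus the active edges form a matching, and each of them corresponds to a propagation.

\begin{remark}\label{rem.sequence}
Suppose that a sequence of actions partitions $W$ and that, for every edge $xy$ of $W$, the action containing $x$ is not later than the one containing $y$.
Assigning the $j$th action to its slot in the $j$th repetition of the list gives a schedule of $W$.
Its exposed nodes are the single nodes of the sequence.
\end{remark}

\begin{lemma}\label{lem.model}
There is a schedule of $U$ of cost at most $2\gamma_0$.
Moreover, for every schedule $T$ of $U$, the set $\{v\in V:x_v\text{ is exposed}\}$ is a forcing set.
\end{lemma}
\begin{proof}
Take a minimum forcing set $S$ and monitor the other vertices one at a time by (PR).
Each vertex $u$ propagates at most once, because afterwards all of $N[u]$ is monitored.
List the actions $\{x_v\}$ for $v\in S$, then the applied propagations in order, and finally the unused nodes of $Y$.
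Remark~\ref{rem.sequence} gives a schedule with $\gamma_0$ exposed nodes in $X$ and $|V_P|-(n-\gamma_0)\le\gamma_0$ exposed nodes in $Y$.

For the second claim, we show by induction on $T(x_v)$ that each vertex $v$ is monitored.
This is clear if $x_v$ is exposed.
Otherwise some edge $x_vy_u$ is active, and $(u,v)$ is a propagation.
For $w\in N[u]\setminus\{v\}$ we have $T(x_w)\le T(y_u)=T(x_v)$, and equality is impossible since $x_w\notin e(T(x_v))$.
By induction all such $w$ are monitored, so (PR) monitors $v$.
\end{proof}

An ordered partition $(W_1,\dots,W_p)$ of $W$ is \emph{admissible} if $i\le j$ for every edge $xy$ with $x\in W_i$ and $y\in W_j$.
The parts of such a partition can be scheduled independently.

\begin{lemma}\label{lem.concatenate}
Let $(W_1,\dots,W_p)$ be an admissible partition of $W$, and let $T_i$ be a schedule of $W_i$.
Then a schedule of $W$ of cost $\sum_i\cost(T_i)$ can be built in polynomial time.
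\end{lemma}
\begin{proof}
List the active edges and exposed nodes of $T_1$ by increasing slot, then those of $T_2$, and so on.
Apply Remark~\ref{rem.sequence}.
\end{proof}

We write $T\wedge T'$ and $T\vee T'$ for the nodewise minimum and maximum.
The next observation is the reason for Definition~\ref{def.schedule}.

\begin{remark}\label{rem.lattice}
If $T$ and $T'$ are schedules of $W$, then so are $T\wedge T'$ and $T\vee T'$.
Indeed, every node keeps one of its two slots, and the inequalities on the edges are preserved.
\end{remark}

\section{Linear programming relaxations}\label{sec.lp}

Fix $W\subseteq U$ and an integer $\ell\ge2$.
We use a variable $\mu_I(T)$ for each $I\subseteq W$ with $|I|\le\ell$ and each schedule $T$ of $I$.
For an edge $xy$ of $W$, let $p_\mu(xy)$ be the sum of $\mu_{\{x,y\}}(T)$ over the schedules in which $xy$ is active.
\begin{align*}
(\mathrm{LP}_\ell)\quad\min\ & c(\mu)=|W|-2\sum_{xy}p_\mu(xy)\\
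s.t.\ & \mu_I(T)=\sum_{T':\,T'|_I=T}\mu_{I'}(T') && I\subseteq I'\subseteq W,\ |I'|\le\ell,\ T\text{ a schedule of }I\\
& \sum_T\mu_I(T)=1,\quad \mu_I\ge0 && I\subseteq W,\ |I|\le\ell.
\end{align*}
A feasible solution is a \emph{fractional schedule} of $W$ of \emph{level} $\ell$.
The program has size $n^{O(\ell)}$.
Every schedule gives a feasible solution of the same cost, so for $W=U$ the optimum is at most $2\gamma_0$ by Lemma~\ref{lem.model}.

We treat $\mu$ as the law of a random schedule $T$.
This has a well-defined meaning for events and random variables that depend on at most $\ell$ given nodes, and we use it only for those.
In particular, sums over all nodes or edges are always taken outside the expectation.

For a node $a$ and a slot $t$, let $\Ex(a,t)$ be the event that $T(a)=t$ and no other node of $e(t)\cap W$ has slot $t$.
It depends on at most two nodes, and
\begin{equation}\label{eq.split}
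\Pr[T(a)=t]=\Pr[\Ex(a,t)]+\sum_{b\in W\setminus\{a\}}\Pr[T(a)=T(b)=t],
\end{equation}
where at most one term of the sum is nonzero.
Let $c_X(\mu)$ and $c_Y(\mu)$ be the sums of $\Pr[\Ex(a,t)]$ over all slots $t$ and over the nodes $a$ of $X\cap W$ and $Y\cap W$, respectively.
Both are nonnegative, and summing \eqref{eq.split} gives
\begin{equation}\label{eq.balance}
c(\mu)=c_X(\mu)+c_Y(\mu),\qquad c_X(\mu)-c_Y(\mu)=|X\cap W|-|Y\cap W|.
\end{equation}

\begin{remark}\label{rem.operations}
The following operations produce fractional schedules.
\begin{enumerate}
\item \emph{Restriction} to a subset of $W$, which preserves the level.
\item \emph{Conditioning} on an outcome of positive probability for the slots of at most $r$ nodes, which lowers the level by $r$.
\item Taking \emph{independent copies}, that is, product distributions on each set $I$, and combining them by a fixed expression in $\wedge$ and $\vee$. By Remark~\ref{rem.lattice}, this preserves the level.
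\end{enumerate}
\end{remark}

\subsection{Conditioning}

For $a,b\in W$, possibly equal, let $\kappa_\mu(a,b)$ be the total variation distance between the law of $(T(a),T(b))$ and the product of its marginals.
The next lemma is the standard conditioning argument \citep{Barak2011,Raghavendra2012}.

\begin{lemma}\label{lem.conditioning}
Let $0<\eta<1$ and $r=\lceil5\eta^{-2}\ln H\rceil$, and let $\mu$ have level at least $r+2$.
Some conditioning $\tilde\mu$ of $\mu$ on at most $r$ nodes satisfies
\[
c(\tilde\mu)\le3c(\mu)\qquad\text{and}\qquad\sum_{a,b\in W}\kappa_{\tilde\mu}(a,b)\le\eta|W|^2 .
\]
\end{lemma}
\begin{proof}
Choose $a,b,a_1,\dots,a_r$ independently and uniformly in $W$.
For $0\le j\le r$, let $h_j$ be the average, over these nodes, of the conditional entropy of $T(a)$ given $T(a_1),\dots,T(a_j)$.
Since $0\le h_j\le\ln H$, some $j<r$ has $h_j-h_{j+1}\le(\ln H)/r$.
This difference is the average mutual information of $T(a)$ and $T(b)$ given $T(a_1),\dots,T(a_j)$.

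Condition on $a_1,\dots,a_j$, drawing their slots from $\mu$.
By the inequalities of Pinsker and Jensen, the expected value of $|W|^{-2}\sum_{a,b}\kappa_{\tilde\mu}(a,b)$ is at most $\sqrt{(\ln H)/(2r)}\le\eta/3$.
The expected value of the nonnegative quantity $c(\tilde\mu)$ is $c(\mu)$.
By Markov's inequality, each of the two required bounds fails with probability at most $1/3$.
\end{proof}

\subsection{Medians}

A fractional schedule may, with small probability, put a node far from its usual slots.
We remove such events by taking medians, whose cost is controlled by the following lemma.

\begin{lemma}\label{lem.median}
The nodewise median of three independent copies of $\mu$ is a fractional schedule of cost at most $5c(\mu)$.
\end{lemma}
\begin{proof}
Let $T$ and $T'$ be expressions in $\wedge$ and $\vee$ of the three copies $T_1,T_2,T_3$.
We write $c(T)$ for the cost of the law of $T$, and similarly for $c_X$ and $c_Y$.
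Suppose that $x\in X$ has slot $t$ in $T\wedge T'$, say because $T(x)=t$.
If also $T(y)=t$ for the other node $y$ of $e(t)$, then
\[
t=(T\wedge T')(x)\le(T\wedge T')(y)\le T(y)=t,
\]
so $xy$ is active in $T\wedge T'$.
Thus, if $\Ex(x,t)$ holds for $T\wedge T'$, it holds for $T$ or for $T'$.
It follows that $c_X(T\wedge T')\le c_X(T)+c_X(T')$.
Symmetrically, $c_Y(T\vee T')\le c_Y(T)+c_Y(T')$.

Put $\Delta=|X\cap W|-|Y\cap W|$.
By \eqref{eq.balance}, $c=2c_X-\Delta=2c_Y+\Delta$, and hence
\[
c(T\wedge T')\le c(T)+c(T')+\Delta,\qquad c(T\vee T')\le c(T)+c(T')-\Delta .
\]
The median equals $(T_1\wedge T_2)\vee((T_1\vee T_2)\wedge T_3)$.
This expression has five occurrences of the copies, two minima and two maxima, so the terms $\Delta$ cancel.
\end{proof}

The \emph{trimming} of $\mu$ is obtained by applying the operation of Lemma~\ref{lem.median} $\lceil\log L\rceil$ times in succession.
From now on, $m=4L$.

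\begin{lemma}\label{lem.trimming}
The trimming $\mu'$ of $\mu$ has the same level as $\mu$ and satisfies $c(\mu')\le5L^3c(\mu)$.
Moreover, let $T'$ have law $\mu'$ and let $T_1,\dots,T_m$ have law $\mu$, all independent.
Then, for every node $a$,
\[
\Pr\big[\min_iT_i(a)\le T'(a)\le\max_iT_i(a)\big]\ge1-4/n .
\]
\end{lemma}
\begin{proof}
Let $h=\lceil\log L\rceil$. The cost bound follows from $5^h\le5L^3$.

Let $t$ be the smallest slot with $\Pr[T_1(a)>t]\le1/6$.
Then $\Pr[T_1(a)\ge t]>1/6$, so $\Pr[\max_iT_i(a)<t]\le(5/6)^{4L}\le1/n$.
If a slot exceeds $t$ with probability $\pi$, the median of three independent copies does so with a probability $\pi'$ satisfying $3\pi'\le(3\pi)^2$.
Starting from $3\pi\le1/2$, we get $\Pr[T'(a)>t]\le2^{-2^h}\le1/n$.
Hence $T'(a)>\max_iT_i(a)$ has probability at most $2/n$.
The lower bound is symmetric.
\end{proof}

\subsection{Comparing two fractional schedules}

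The active edges of two schedules $T$ and $T'$ differ along alternating paths that end at exposed nodes.
Along each of these paths, the difference $T-T'$ is monotone.
The next inequality is a form of this fact that holds for fractional schedules.

\begin{lemma}\label{lem.exchange}
Let $T$ and $T'$ be independent, with laws given by fractional schedules $\mu$ and $\mu'$ of $W$.
Let $\psi:[-H,H]\to[0,\Lambda]$ be nondecreasing, and put $g(a)=\psi(T(a)-T'(a))$.
Then $g(y)\ge g(x)$ whenever $xy$ is active in $T'$, and
\[
\sum_{xy}\EE\big[\one\{T'(x)=T'(y)\}\,(g(y)-g(x))\big]\le\Lambda\,(c(\mu)+c(\mu')).
\]
\end{lemma}
\begin{proof}
If $xy$ is active in $T'$, then $T(x)\le T(y)$ gives $g(y)\ge g(x)$.
If $xy$ is active in $T$, then $T'(x)\le T'(y)$ gives $g(y)\le g(x)$.

Let $\Gamma=\sum_{y\in Y\cap W}\EE g(y)-\sum_{x\in X\cap W}\EE g(x)$.
Multiply \eqref{eq.split} by $\EE\psi(t-T'(a))$ and sum over $t$.
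By independence, this splits $\EE g(a)$ according to whether $a$ is exposed in $T$ or lies on a given active edge.
Since $0\le g\le\Lambda$, we obtain
\[
\Gamma\le\Lambda c_Y(\mu)+\sum_{xy}\EE\big[\one\{T(x)=T(y)\}(g(y)-g(x))\big]\le\Lambda c_Y(\mu).
\]
The same splitting according to $T'$ gives
\[
\Gamma\ge-\Lambda c_X(\mu')+\sum_{xy}\EE\big[\one\{T'(x)=T'(y)\}(g(y)-g(x))\big].
\]
The claim follows from these two inequalities and \eqref{eq.balance}.
\end{proof}

\section{Approximation algorithm}\label{sec.algorithm}

We define a directed distance on the nodes with two properties.
The edges that are likely to be active in the trimming have small total length, and nodes at small distance have strongly dependent slots.
After conditioning, few pairs are strongly dependent, so a partition into parts of small diameter has small parts.

\subsection{A distance between nodes}

For vectors $\mathbf u,\mathbf v\in\{1,\dots,H\}^m$, define
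\[
\omega(\mathbf u)=1+\max_iu_i-\min_iu_i,\qquad
s(\mathbf u,\mathbf v)=\min\Big\{1,\ \frac{\max_i(u_i-v_i)^+}{\omega(\mathbf u)}\Big\},
\]
where $z^+=\max\{z,0\}$.
Thus raising coordinates is free, and lowering them is charged relative to the spread of the vector.
Let $\sigma(\mathbf u,\mathbf v)$ be the length of a shortest walk from $\mathbf u$ to $\mathbf v$ in the complete digraph on $\{1,\dots,H\}^m$ with arc lengths $s$.

\begin{definition}\label{def.distance}
Let $\mu$ be a fractional schedule of $W$ of level at least 3.
Let $T_1,\dots,T_m$ be independent copies, and put $\TT(a)=(T_1(a),\dots,T_m(a))$.
The \emph{distance} from $a$ to $b$ is $d_\mu(a,b)=\EE\,\sigma(\TT(a),\TT(b))$.
\end{definition}

\begin{remark}\label{rem.distance}
Any three nodes have a joint law, so $d_\mu$ satisfies the triangle inequality.
Clearly $d_\mu(a,a)=0$.
For an edge $xy$ we have $\TT(x)\le\TT(y)$ coordinatewise, and hence $d_\mu(x,y)=0$.
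\end{remark}

We first bound the lengths of the edges in the opposite direction.
From now on, $\Lambda=2\ln(1+H)$, so that $\Lambda=O(L)$.

\begin{lemma}\label{lem.volume}
If $\mu'$ is the trimming of $\mu$, then
\[
\sum_{xy}p_{\mu'}(xy)\,d_\mu(y,x)\le2m\Lambda\,(c(\mu)+c(\mu'))+4|W|/n .
\]
\end{lemma}
\begin{proof}
Let $T'$ have law $\mu'$ and be independent of $T_1,\dots,T_m$. Then
\[
p_{\mu'}(xy)\,d_\mu(y,x)=\EE\big[\one\{T'(x)=T'(y)\}\,\sigma(\TT(y),\TT(x))\big].
\]
Let $\psi(w)=\int_{-H}^w\frac{dz}{1+|z|}$, which maps $[-H,H]$ into $[0,\Lambda]$, and put $g_i(a)=\psi(T_i(a)-T'(a))$.
Call $y$ \emph{bad} if $T'(y)$ is not between the smallest and largest coordinates of $\TT(y)$.

Suppose that $T'(x)=T'(y)=t$ and that $y$ is not bad.
Write $\mathbf u=\TT(y)$, $\mathbf v=\TT(x)$ and $\omega=\omega(\mathbf u)$.
For each $i$ we have $1+|u_i-t|\le\omega$.
The difference $g_i(y)-g_i(x)$ is the integral of $1/(1+|z|)$ over $[v_i-t,u_i-t]$.
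On the final part of this interval of length $\min\{u_i-v_i,\omega\}$, the integrand is at least $1/(2\omega)$.
Therefore
\[
g_i(y)-g_i(x)\ge\tfrac12\min\{1,(u_i-v_i)/\omega\}.
\]
Since $\sigma\le s\le1$, every edge $xy$ that is active in $T'$ satisfies
\[
\sigma(\TT(y),\TT(x))\le2\sum_{i=1}^m(g_i(y)-g_i(x))+\one\{y\text{ is bad}\}.
\]
Multiply by $\one\{T'(x)=T'(y)\}$, take expectations and sum over the edges.
By Lemma~\ref{lem.exchange}, the first term contributes at most $2m\Lambda(c(\mu)+c(\mu'))$.
For fixed $y$, the event that $xy$ is active in $T'$ implies $x\in e(T'(y))$, and the latter events are disjoint for different $x$.
So the second term contributes at most $\sum_y\Pr[y\text{ is bad}]\le4|W|/n$, by Lemma~\ref{lem.trimming}.
\end{proof}

Next we show that nearby nodes are dependent.
Let $\beta_\mu(a,b)=\sum_t\Pr[T(a)=t]\Pr[T(b)=t]$.
Each slot is available to at most two nodes, so
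\begin{equation}\label{eq.beta}
\sum_{b\in W}\beta_\mu(a,b)\le2\qquad\text{for every }a\in W.
\end{equation}

\begin{lemma}\label{lem.close}
If $d_\mu(a,b)\le1/64$ and $d_\mu(b,a)\le1/64$, then $m\,\kappa_\mu(a,b)+\beta_\mu(a,b)\ge1/4$.
\end{lemma}
\begin{proof}
Write $\mathbf u=\TT(a)$ and $\mathbf v=\TT(b)$.
Let $i$ and $j$ be the first indices at which $\mathbf u$ attains its maximum and its minimum, respectively.
Let $\mathcal A$ be the event that $u_1=v_1$ or $v_i>v_j$.

By Markov's inequality, $\sigma(\mathbf u,\mathbf v)+\sigma(\mathbf v,\mathbf u)\le1/8$ with probability at least $3/4$.
We claim that this inequality implies $\mathcal A$.
Take a closed walk through $\mathbf u$ and $\mathbf v$ of length at most $1/8$, and let $\Omega$ be the largest value of $\omega$ on it.
Each arc has length less than 1, so along it no coordinate drops by more than $\Omega$ times its length.
Hence each coordinate drops by at most $\Omega/8$ in total.
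As the walk is closed, each coordinate stays in an interval of length $\Omega/8$.
It follows that $\Omega\le\omega(\mathbf u)+\Omega/4$, and so every coordinate of $\mathbf u-\mathbf v$ has absolute value at most $\Omega/8\le\omega(\mathbf u)/6$.

If $\omega(\mathbf u)=1$, then $\mathbf u=\mathbf v$ by integrality.
Otherwise $u_i-u_j=\omega(\mathbf u)-1\ge\omega(\mathbf u)/2$, and therefore $v_i-v_j\ge\omega(\mathbf u)/2-\omega(\mathbf u)/3>0$.
This proves the claim, so $\Pr[\mathcal A]\ge3/4$.

Now draw $\mathbf u$ and $\mathbf v$ independently, with the same marginal laws.
Then $u_1=v_1$ has probability $\beta_\mu(a,b)$.
Since the coordinates of $\mathbf v$ are exchangeable, $v_i>v_j$ has probability at most $1/2$.
The two laws of $(\mathbf u,\mathbf v)$ are $m$th powers of laws at total variation distance $\kappa_\mu(a,b)$.
Hence $3/4\le1/2+\beta_\mu(a,b)+m\,\kappa_\mu(a,b)$.
\end{proof}

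\subsection{Admissible partitions of small diameter}

The following lemma is a version of region growing in digraphs.
We include its proof because the partition must be admissible.
Let $J=\lceil\log(6n)\rceil$.

\begin{lemma}\label{lem.partition}
Let $d=d_\mu$, let $p$ be a nonnegative weight on the edges of $W$, and let $Q>0$ satisfy $\sum_{xy}p(xy)\,d(y,x)\le Q$.
Given $d$ and $p$, one can find in polynomial time an admissible partition of $W$ such that $d(a,b)\le1/64$ for all $a,b$ in the same part, and the edges between different parts have total weight at most $768J^2Q$.
\end{lemma}
\begin{proof}
Give each node $a$ the mass $\nu(a)=Q/|W|+\sum_{xy\ni a}p(xy)\,d(y,x)$.
Then $\nu(W)\le3Q$ and $\nu(a)\ge2^{-J}\nu(W)$.
We start with the single part $W$ and split parts repeatedly.

Suppose that a part $S$ contains nodes $a,b$ with $d(a,b)>1/64$.
For $0\le\theta\le1/64$, let $S_\theta^-=\{z\in S:d(a,z)\le\theta\}$ and $S_\theta^+=S\setminus S_\theta^-$.
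These sets contain $a$ and $b$, respectively.
By Remark~\ref{rem.distance}, every edge $xy$ satisfies
\[
d(a,y)\le d(a,x)\le d(a,y)+d(y,x).
\]
Hence replacing $S$ by $(S_\theta^+,S_\theta^-)$, in this order, keeps the partition admissible.
Let $\cut(\theta)$ be the weight of the edges between the two sets.
An edge $xy$ is cut only for $\theta$ in an interval of length at most $d(y,x)$.
If it is cut for some $\theta\in[\theta_1,\theta_2]$, then $y\in S^-_{\theta_2}$ and $x\in S^+_{\theta_1}$.
Thus
\begin{equation}\label{eq.coarea}
\int_{\theta_1}^{\theta_2}\cut(\theta)\,d\theta\le\min\{\nu(S^-_{\theta_2}),\nu(S^+_{\theta_1})\}.
\end{equation}

Assume first that $\nu(S^-_{1/128})\le\nu(S)/2$, and divide $[0,1/128]$ into $J$ equal intervals.
The function $\theta\mapsto\nu(S_\theta^-)$ is nondecreasing, with values between $2^{-J}\nu(W)$ and $\nu(W)$.
So it at most doubles on one of these intervals.
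By \eqref{eq.coarea}, some $\theta$ in that interval has $\cut(\theta)\le256J\,\nu(S^-_\theta)$.
If instead $\nu(S^+_{1/128})\le\nu(S)/2$, the same argument applies to $S_\theta^+$ on $[1/128,1/64]$.
In both cases, some $\theta$ satisfies
\[
\cut(\theta)\le256J\min\{\nu(S_\theta^-),\nu(S_\theta^+)\}.
\]
We find it by trying the at most $|S|$ different splits, and charge the cut to the side of smaller mass.
Whenever a node is charged, the mass of its part is at least halved, so it is charged at most $J$ times.
The total weight cut is therefore at most $256J^2\nu(W)\le768J^2Q$.
\end{proof}

\subsection{Rounding a fractional schedule}

Fix an integer $K\ge2$, and set
\[
\eta=\frac1{8mK^2},\qquad r=\lceil5\eta^{-2}\ln H\rceil=O(K^4L^3).
\]
Algorithm~\ref{algo.round} combines the preceding results.

\begin{algorithm}[ht]
\caption{\textsc{Round}$(W,\mu)$}\label{algo.round}
\begin{algorithmic}[1]
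\Require a fractional schedule $\mu$ of $W$
\Ensure a schedule of $W$
\If{$|W|\le16$} \Return a cheapest schedule in the support of $\mu_W$
\EndIf
\State $\tilde\mu\gets$ a conditioning of $\mu$ on at most $r$ nodes [Lemma~\ref{lem.conditioning}]
\State $\mu'\gets$ the trimming of $\tilde\mu$ [Lemma~\ref{lem.trimming}]
\State $(W_1,\dots,W_p)\gets$ an admissible partition for $d_{\tilde\mu}$ and the weights $p_{\mu'}$ [Lemma~\ref{lem.partition}]
\State $T_i\gets\textsc{Round}(W_i,\mu'|_{W_i})$ for $i=1,\dots,p$
\State \Return the schedule built from $T_1,\dots,T_p$ [Lemma~\ref{lem.concatenate}]
\end{algorithmic}
\end{algorithm}

To absorb the additive error of Lemma~\ref{lem.volume}, we put $\hat c(\mu)=c(\mu)+|W|/n$.
The important point in the next result is that the loss does not depend on $K$.

\begin{proposition}\label{prop.round}
There is an absolute constant $C_0\ge1$ with the following property.
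If $\mu$ has level $\ell\ge r+3$, then the fractional schedule $\mu'$ in Algorithm~\ref{algo.round} has level $\ell-r$, and
\[
|W_i|\le\max\{16,|W|/K\}\ \text{ for all }i,\qquad\sum_i\hat c(\mu'|_{W_i})\le C_0L^7\,\hat c(\mu).
\]
\end{proposition}
\begin{proof}
The claim on the level follows from Remark~\ref{rem.operations}.
Apply Lemma~\ref{lem.close} to $\tilde\mu$ and all ordered pairs of nodes of $W_i$.
By Lemma~\ref{lem.conditioning} and \eqref{eq.beta},
\[
\frac{|W_i|^2}{4}\le m\eta|W|^2+2|W_i|=\frac{|W|^2}{8K^2}+2|W_i|.
\]
If $|W_i|\ge16$, then $2|W_i|\le|W_i|^2/8$, and hence $|W_i|\le|W|/K$.

By Lemmas~\ref{lem.conditioning} and~\ref{lem.trimming}, $c(\tilde\mu)\le3c(\mu)$ and $c(\mu')\le15L^3c(\mu)$.
By Lemma~\ref{lem.volume}, we may use Lemma~\ref{lem.partition} with
\[
Q=2m\Lambda\,(c(\tilde\mu)+c(\mu'))+4|W|/n=O(L^5)\,\hat c(\mu).
\]
By the definition of the objective function, $\sum_ic(\mu'|_{W_i})$ equals $c(\mu')$ plus twice the weight of the edges between different parts.
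It is thus at most $c(\mu')+1536J^2Q=O(L^7)\,\hat c(\mu)$.
Finally, the terms $|W_i|/n$ add up to $|W|/n$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm.main}
There are an absolute constant $C$ and a deterministic algorithm with the following property.
Given an instance $(G,V_P,k)$ with $n\ge2$ vertices and an integer $q\ge1$, the algorithm runs in time $\exp(O(q\,n^{4/q}\log^4n))$ and returns a power dominating $k$-capacitated function $\rho$ with
\[
|S_\rho|\le(k+1)\,(C\log n)^{7q}\,\gamma_k .
\]
\end{theorem}
\begin{proof}
Let $K=\lceil(2n)^{1/q}\rceil$ and $\ell=qr+16$.
Compute an optimal solution $\mu^*$ of $(\mathrm{LP}_\ell)$ for $W=U$, and run $\textsc{Round}(U,\mu^*)$.

We claim that, if $|W|\le\max\{16,K^j\}$ and $\mu$ has level at least $jr+16$, then $\textsc{Round}(W,\mu)$ has recursion depth at most $j$ and returns a schedule of cost at most $(C_0L^7)^j\hat c(\mu)$.
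If $|W|\le16$, then $\mu_W$ is a probability distribution on the schedules of $W$ with mean cost $c(\mu)$, and the claim holds.
Otherwise $j\ge1$, and the claim follows by induction from Proposition~\ref{prop.round} and Lemma~\ref{lem.concatenate}.

Take $j=q$. By Lemma~\ref{lem.model}, the resulting schedule gives a forcing set $S$ with
\begin{equation}\label{eq.final}
|S|\le(C_0L^7)^q\,(c(\mu^*)+2)\le4\,(C_0L^7)^q\,\gamma_0 .
\end{equation}
Remark~\ref{rem.capacity} yields the stated ratio.

It remains to bound the running time.
The linear program is solved exactly in time $n^{O(\ell)}$, and its solution has a common denominator of $n^{O(\ell)}$ bits.
Conditioning does not increase a common denominator, and a median cubes it.
At most $q\lceil\log L\rceil$ medians are taken along a branch of the recursion, so all numbers keep $n^{O(\ell)}$ bits.
There are at most $2n(q+1)$ calls.
Each call tries $n^{O(r)}$ conditionings, computes the trimming in time $n^{O(\ell)}$, and computes the distances by enumeration over $H^{O(m)}=n^{O(L)}$ vectors.
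The total time is $n^{O(\ell)}$, and $\ell=O(q\,n^{4/q}L^3)$.
\end{proof}

Taking $q=\lceil5/\varepsilon\rceil$, and $q=\lceil\sqrt{\log n/\log\log n}\,\rceil$ for large $n$, gives the following cases.

\begin{corollary}\label{cor.regimes}
CPDS admits deterministic approximation algorithms with
\begin{enumerate}
\item ratio $(k+1)(\log n)^{O(1/\varepsilon)}$ and running time $2^{O(n^\varepsilon)}$, for every fixed $\varepsilon\in(0,1)$;
\item ratio $(k+1)\,2^{O(\sqrt{\log n\log\log n})}$ and running time $\exp\big(2^{O(\sqrt{\log n\log\log n})}\big)$.
\end{enumerate}
The same bounds hold for zero forcing with $k=0$, and for PDS with $k$ equal to the maximum degree.
\end{corollary}

\begin{remark}\label{rem.gap}
The guarantee comes with a certificate.
The number $\lambda=\max\{1,c(\mu^*)/(2k+2)\}$ is a lower bound on $\gamma_k$, and \eqref{eq.final} gives $|S|\le4(k+1)(C_0L^7)^q\lambda$.
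Also, since the returned solution uses no channels, Theorem~\ref{thm.main} remains valid when each vertex has its own capacity and $k$ is the largest of them.
\end{remark}

\section{Bounded and unbounded capacities}\label{sec.unbounded}

We now show that Theorem~\ref{thm.main} is unlikely to hold without a dependence on $k$.
For this purpose we need the hardness of \citet{Aazami2009} under polynomial-time reductions.
We derive it from monotone formulas, in the manner of their reduction and that of \citet{Blasius2024}.
The freedom to choose $V_P$ keeps the construction short.

For a monotone Boolean formula $\Phi$ of size $s$ without constants, let $\mathrm{opt}(\Phi)$ be the least number of true variables in a satisfying assignment.
\citet{Dinur2004} prove that, for every fixed $\delta\in(0,1)$, it is NP-hard to approximate $\mathrm{opt}(\Phi)$ within $2^{(\log s)^{1-\delta}}$.
Here and below, a ratio $\alpha$ is called NP-hard if distinguishing an optimum of at most $b$ from one larger than $\alpha b$, for a given $b$, is NP-hard under polynomial-time many-one reductions.

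\begin{proposition}\label{prop.hard}
For every fixed $\delta\in(0,1)$, CPDS with $k=n$ is NP-hard to approximate within $2^{(\log n)^{1-\delta}}$.
\end{proposition}
\begin{proof}
Let $\Phi$ have $p$ variables, and assume that its output is a gate.
Take $p+1$ copies of $\Phi$ that share their variables but no gates, and call all these variables and gates \emph{items}.
We define implications $A\Rightarrow b$ between items.
An AND gate is implied by the set of its inputs, an OR gate by each one of its inputs, and each variable by the set of the $p+1$ outputs.
A \emph{key} is a set of items from which all items can be derived.

The minimum size of a key is $\mathrm{opt}(\Phi)$.
Indeed, a satisfying set of variables derives the outputs, then all variables, and then all gates.
Conversely, a key with at most $p$ items contains no gate of some copy.
No new variable is derived before the output of that copy, so the variables in the key satisfy $\Phi$.

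We build a graph with one vertex for each item, and two further vertices $a'_R,a''_R$ for each implication $R=(A\Rightarrow b)$ and each $a\in A$.
For each such pair $(R,a)$, we add one zero-injection vertex adjacent to $a,a'_R$ and another adjacent to $a,a'_R,a''_R$.
For each $R$, we add a zero-injection vertex $z_R$ adjacent to $b$ and to all $a''_R$ with $a\in A$.
Finally, we add a hub adjacent to all zero-injection vertices.
No other vertex belongs to $V_P$.

Place PMUs at the hub and at the items of a key.
Then all zero-injection vertices are monitored.
Each monitored item $a$ leads to the monitoring of $a'_R$ and then of $a''_R$, and $z_R$ monitors $b$ once this has happened for all $a\in A$.
Hence $\gamma_n\le\mathrm{opt}(\Phi)+1$.

For the converse, let each item $a$ \emph{own} its vertex and the four vertices added for each pair $(R,a)$, and let the conclusion of $R$ own $z_R$.
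Suppose that the owners of the vertices of $S_\rho$ do not form a key, and let $O\ne\emptyset$ be the set of items that they do not derive.
Let $F$ consist of $O$, all $a'_R$ with $a\in O$, and all $a''_R$ such that both $a$ and the conclusion of $R$ lie in $O$.
Every vertex in $F$ or adjacent to $F$ is owned by an item of $O$, so (DR) monitors no vertex of $F$.
An implication with its conclusion in $O$ has a premise in $O$.
Therefore each zero-injection vertex has either no neighbor or at least two neighbors in $F$, and (PR) cannot monitor a first vertex of $F$.
Thus $\rho$ is not power dominating, which proves $\gamma_n\ge\mathrm{opt}(\Phi)$.

The graph has size polynomial in $s$, and $\mathrm{opt}(\Phi)\le\gamma_n\le2\,\mathrm{opt}(\Phi)$.
The result follows from the theorem of Dinur and Safra, applied with $\delta/2$.
\end{proof}

The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon_0>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon_0v})$ \citep{Impagliazzo2001}.

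\begin{corollary}\label{cor.separation}
Assume ETH.
\begin{enumerate}
\item Let $k$ be fixed, and let $\alpha(n)$ satisfy $\log\alpha(n)/\log\log n\to\infty$. Then CPDS with capacity $k$ is not NP-hard to approximate within $\alpha(n)$.
\item For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that CPDS with unrestricted capacity cannot be approximated within $2^{(\log n)^{1-\delta}}$ in time $2^{O(n^\varepsilon)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
A polynomial-time reduction maps a 3-SAT formula with $v$ variables to an instance with $n\le v^{O(1)}$ vertices.
So, under ETH, no NP-hard gap problem can be solved in time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$.
Together with Proposition~\ref{prop.hard}, this proves the second claim.
For the first claim, fix $\varepsilon$.
The ratio in the first part of Corollary~\ref{cor.regimes} is at most $\alpha(n)$ for all large $n$, so the gap problem is solved in time $2^{O(n^\varepsilon)}$.
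\end{proof}

\section{Conclusions and future work}\label{sec.conclusions}

For every fixed capacity, CPDS can be approximated within a polylogarithmic factor in time $2^{O(n^\varepsilon)}$, with an exponent that depends on $\varepsilon$.
Under ETH, this fails for small $\varepsilon$ when the capacity is unrestricted.
Thus the channel limitation, which complicates the integer programming models, makes the problem easier to approximate.
The result is a worst-case guarantee, and the relaxations are far too large for practical computation.

We do not obtain a polylogarithmic ratio in polynomial or quasi-polynomial time.
In our analysis, the nodes exposed by one partition are charged again by the next one, so the losses of the $q$ rounds multiply.
A proof that these losses can be made additive would give a polylogarithmic ratio in quasi-polynomial time, by taking $K=2$.
An intermediate goal is a ratio $(\log n)^{O(1)}$ in time $2^{O(n^\varepsilon)}$ whose exponent does not depend on $\varepsilon$.
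It would also be useful to test whether low levels of the relaxation, with a coarse set of slots, strengthen the formulations based on forbidden propagation sets.

\begin{thebibliography}{99}

\bibitem[Aazami and Stilp(2009)]{Aazami2009}
Aazami, A., Stilp, M.~D. (2009). Approximation algorithms and hardness for domination with propagation. \emph{SIAM Journal on Discrete Mathematics}, 23, 1382--1399. arXiv:0710.2139.

\bibitem[AIM Work Group(2008)]{AIM2008}
AIM Minimum Rank -- Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. \emph{Linear Algebra and its Applications}, 428, 1628--1648.

\bibitem[Arora et~al.(2015)]{Arora2015}
Arora, S., Barak, B., Steurer, D. (2015). Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM}, 62, article 42.

\bibitem[Barak et~al.(2011)]{Barak2011}
Barak, B., Raghavendra, P., Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. In \emph{Proceedings of FOCS 2011}.

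\bibitem[Bl\"asius and G\"ottlicher(2024)]{Blasius2024}
Bl\"asius, T., G\"ottlicher, M. (2024). An efficient algorithm for power dominating set. \emph{Algorithmica}, 87, 344--376.

\bibitem[Bozeman et~al.(2019)]{Bozeman2019}
Bozeman, C., Brimkov, B., Erickson, C., Ferrero, D., Flagg, M., Hogben, L. (2019). Restricted power domination and zero forcing problems. \emph{Journal of Combinatorial Optimization}, 37, 935--956.

\bibitem[Brimkov et~al.(2019)]{Brimkov2019}
Brimkov, B., Mikesell, D., Smith, L. (2019). Connected power domination in graphs. \emph{Journal of Combinatorial Optimization}, 38, 292--315.

\bibitem[Brueni and Heath(2005)]{Brueni2005}
Brueni, D.~J., Heath, L.~S. (2005). The PMU placement problem. \emph{SIAM Journal on Discrete Mathematics}, 19, 744--761.

\bibitem[Cameron et~al.(2024)]{Cameron2024}
Cameron, B., Janssen, J., Mathew, R., Zhang, Z. (2024). An approximation algorithm for zero forcing. arXiv:2402.08866.

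\bibitem[Carvalho et~al.(2018)]{Carvalho2018}
Carvalho, M., Klimentova, X., Viana, A. (2018). Observability of power systems with optimal PMU placement. \emph{Computers \& Operations Research}, 96, 330--349.

\bibitem[Dinur and Safra(2004)]{Dinur2004}
Dinur, I., Safra, S. (2004). On the hardness of approximating label-cover. \emph{Information Processing Letters}, 89, 247--254.

\bibitem[Even et~al.(1998)]{Even1998}
Even, G., Naor, J., Schieber, B., Sudan, M. (1998). Approximating minimum feedback sets and multicuts in directed graphs. \emph{Algorithmica}, 20, 151--174.

\bibitem[Golumbic et~al.(2001)]{Golumbic2001}
Golumbic, M.~C., Hirst, T., Lewenstein, M. (2001). Uniquely restricted matchings. \emph{Algorithmica}, 31, 139--154.

\bibitem[G\"ottlicher et~al.(2026)]{Goettlicher2026}
G\"ottlicher, M., Hofmann, L., Niederbudde, C. (2026). From FPT to W[P]: classifying zero forcing, power domination and their variants. arXiv:2609.29966.

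\bibitem[Haynes et~al.(2002)]{Haynes2002}
Haynes, T.~W., Hedetniemi, S.~M., Hedetniemi, S.~T., Henning, M.~A. (2002). Domination in graphs applied to electric power networks. \emph{SIAM Journal on Discrete Mathematics}, 15, 519--529.

\bibitem[Impagliazzo and Paturi(2001)]{Impagliazzo2001}
Impagliazzo, R., Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62, 367--375.

\bibitem[Korkali and Abur(2009)]{Korkali2009}
Korkali, M., Abur, A. (2009). Placement of PMUs with channel limits. In \emph{Proceedings of the IEEE Power \& Energy Society General Meeting}.

\bibitem[Leighton and Rao(1999)]{Leighton1999}
Leighton, T., Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46, 787--832.

\bibitem[Lucci et~al.(2026)]{Lucci2026}
Lucci, M., Delle Donne, D., Escalante, M. (2026). Capacitated power dominating set problem: a solution approach based on forbidden propagation sets. arXiv:2605.18533.

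\bibitem[von Neumann(1956)]{vonNeumann1956}
von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 43--98. Princeton University Press.

\bibitem[Raghavendra and Tan(2012)]{Raghavendra2012}
Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of SODA 2012}.

\bibitem[Scheffler(2025)]{Scheffler2025}
Scheffler, R. (2025). On the parameterized complexity of Grundy domination and zero forcing problems. arXiv:2508.18104.

\bibitem[Seymour(1995)]{Seymour1995}
Seymour, P.~D. (1995). Packing directed circuits fractionally. \emph{Combinatorica}, 15, 281--288.

\bibitem[Sherali and Adams(1990)]{Sherali1990}
Sherali, H.~D., Adams, W.~P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 411--430.

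\bibitem[Trefois and Delvenne(2015)]{Trefois2015}
Trefois, M., Delvenne, J.-C. (2015). Zero forcing number, constrained matchings and strong structural controllability. \emph{Linear Algebra and its Applications}, 484, 199--218.

\end{thebibliography}

\end{document}
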